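# Hierarchical Clustering with Exponential Costs via Random Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized form of Dasgupta's cost function, a pair of points pays its similarity times $f(s)$, where $s$ is the size of the smallest cluster containing the pair. Roy and Pokutta experimented with four choices of $f$, among them $e^x-1$. We ask how the growth of $f$ governs approximability. Known guarantees deteriorate, or at best stay logarithmic, when $f$ grows exponentially. We show that the problem in fact becomes easier.

Let $g$ be the number of steps within which $f$ always doubles on $\{2,\dots,n\}$. For arbitrary nonnegative similarities we give a randomized $(1+\varepsilon)$-approximation running in time $2^{O_\varepsilon(g)}n^{O(1/\varepsilon)}$. This is a polynomial time approximation scheme for $e^x-1$, and even for functions growing like $\exp(x/\log x)$. For every $f$ we also obtain an $O(\log(2+g/\log n))$-approximation in polynomial time. Under Gap-ETH the threshold $g=O(\log n)$ for an approximation scheme is sharp within a natural family of smooth functions. For $e^x-1$ the problem is NP-hard, and it has no fully polynomial scheme unless $\mathsf{FPT}=\mathsf{W}[1]$.

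## 1 Introduction

A *hierarchical clustering* of a data set is a rooted tree whose leaves are the data points. Each node stands for the cluster of leaves below it. Dasgupta [9] proposed to evaluate such a tree by charging each pair of points its similarity times the size of the smallest cluster containing both. He also considered charging an increasing function $f$ of that size. The function expresses how much worse it is to separate similar points near the root than near the leaves.

Roy and Pokutta [23] wrote this cost as a weighted sum of *layers*. Layer $t$ is a partition into clusters of size at most $t$, and $f$ only sets the weights of the layers. They therefore used one integer program and one rounding algorithm for all $f$, and tested them with $f\in\{x,\ x^2,\ \log(1+x),\ e^x-1\}$. For $f(x)=x$ no constant factor approximation exists under the Small Set Expansion hypothesis [6, 23]. The common formulation suggests a question: are the other choices equally hard, and if not, which property of $f$ decides?

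In this work we show that $e^x-1$ admits a polynomial time approximation scheme (PTAS) on all inputs, and we determine how fast a smooth $f$ must grow for this to remain true. The deciding parameter is the number of steps that $f$ needs in order to double.

### 1.1 Related Work

For $f(x)=x$, recursive sparsest cut is an $O(\sqrt{\log n})$-approximation [6, 7]. Constant factors are known for restricted inputs, such as well-clustered graphs [19]. For general $f$, the guarantees of Dasgupta [9] and of Charikar and Chatziafratis [6] contain a factor that compares $f(x)$ with the value of $f$ at a constant fraction of $x$. The latter authors remark that their bound is uninformative for exponential $f$ and that another strategy may be needed.

Roy and Pokutta state an $O(\log n)$ guarantee for general $f$. Their analysis compares the output with a linear relaxation, whose gap for $e^x-1$ turns out to be $\Omega(n)$ (Remark 2.2). A valid $O(\log n)$ bound for every $f$ does follow from the $O(\log t)$-approximation of Lee [17] for a single layer, by a standard doubling argument (Lemma 3.2 with $q=1$). This is the bound we improve. We know of no earlier constant factor approximation on arbitrary similarities for any unbounded $f$.

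The closest work in technique is that of Feige, Krauthgamer and Nissim [12]. They combine random contraction with dynamic programming to cut $O(\log n)$ vertices from a graph almost optimally, and Lemma 4.2 extends their method. We also use Karger and Stein's bound on the number of near-minimum cuts [15], the sampling lemma of Karger, Klein and Tarjan [14], an exploration argument of Benjamini and Schramm [2], and shifting [1].

Section 5 follows Räcke's passage from metric embeddings to cut approximation [22]. It uses the random partitions of [4, 11] and graphs shaped like Mądry's $j$-trees [18]. The three-terminal gadget in the appendix is in the style of [8, 16].

### 1.2 Contribution

Let $g$ be the *doubling length* of $f$ (Definition 2.1). Our main result, Theorem 4.4, is a $(1+\varepsilon)$-approximation in time $2^{O_\varepsilon(g)}n^{O(1/\varepsilon)}$.

We first reduce the problem to windows of $O(g/\varepsilon)$ consecutive layers. Within a window, an optimal tree sheds a few points and then makes one last cut, both of whose sides may be large. The shed points and the last cut must be chosen together. The usual enumeration of near-minimum cuts fails here, because cuts with a very small side can be far cheaper than the last cut.

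Our main tool is a covering version of that enumeration (Lemma 4.1). If all cuts with at least $k$ points on each side have weight at least $1$, then each cut of weight at most $c$ is within $O(ck)$ points of one of $2^{O(ck)}n^{O(c)}$ cuts that we can sample. A second contraction then corrects these few points.

For larger $g$, Theorem 5.4 gives an $O(\log r)$-approximation in time $2^{O(g/r)}n^{O(1)}$ for every $r\ge2$. In polynomial time the ratio is $O(\log(2+g/\log n))$. This improves on $O(\log n)$ whenever $g=n^{o(1)}$. For polynomial $f$ the bound of [6] remains better.

Appendix A contains the lower bounds. Under Gap-ETH the exponential dependence on $g$ is necessary, and for $e^x-1$ neither an exact algorithm nor a fully polynomial scheme should be expected.

## 2 Preliminaries

The input is a set $V$ of $n$ points with a symmetric similarity $\kappa\ge0$ on pairs. We write $\kappa(F)$ for the total similarity of a set $F$ of pairs, and $\kappa(A,B)$ for that of the pairs between disjoint sets $A$ and $B$. The *weight* of a partition or a labeling is the total similarity of the pairs it separates.

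For a hierarchy $T$, let $s_T(i,j)$ be the size of the smallest cluster containing $i$ and $j$. We minimize
$$\operatorname{cost}_f(T)=\sum_{\{i,j\}}\kappa(i,j)\,f(s_T(i,j)).$$
Refining $T$ to a binary tree does not increase any $s_T(i,j)$. Neither does restricting $T$ to a subset of the points. As in [23], the *layer-$t$ problem* asks for a partition of minimum weight into blocks of size at most $t$.

We only assume that $f$ is positive and nondecreasing on $\{2,\dots,n\}$. It is given as a table of rationals, with irrational values rounded. Running times omit a factor polynomial in the bit length of the input. Our algorithms are randomized and succeed with high probability. Subroutines are amplified by repeating them and keeping the cheapest output.

**Definition 2.1.** The *doubling length* $g=g_f(n)$ is the least positive integer such that $f(x+g)\ge2f(x)$ for all integers $2\le x\le n-g$.

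Always $g\le n$. To obtain examples, let $\gamma:[0,\infty)\to[1,\infty)$ be concave and nondecreasing, and put
$$f_\gamma(x)=\exp\Big(\int_0^x\frac{ds}{\gamma(s)}\Big)-1. \tag{1}$$
Then $f_\gamma(x+y)\ge e^{y/\gamma(x+y)}f_\gamma(x)$, so $g\le\lceil\gamma(n)\rceil$. The choice $\gamma=1$ gives $e^x-1$, and $\gamma=1+x$ gives $f(x)=x$. In between, $\gamma=\ln(e+x)$ gives $\exp((1+o(1))x/\ln x)$.

**Remark 2.2.** The relaxation in [23] minimizes $\sum_t(f(t)-f(t-1))\sum_{\{i,j\}}\kappa(i,j)x^t_{ij}$ over semimetrics $1\ge x^1\ge\dots\ge x^{n-1}$ satisfying $\sum_jx^t_{ij}\ge n-t$ for all $i$. Take $f(x)=e^x-1$ and a path with unit similarities and an even number of points. For $t\ge n/2$, let $x^t$ be $2(n-t)/n$ between the two halves and $0$ within them. For $t<n/2$, let $x^t=1$ on all pairs. This solution is feasible and has value $O(e^n/n)$, while every integral solution costs at least $f(n-1)$. So the gap is $\Omega(n)$.

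Our algorithms use random contractions instead. Give each pair $e$ an independent exponential *clock* $\xi_e$ of rate $\kappa(e)$, with $\xi_e=\infty$ if $\kappa(e)=0$. The pair is *open at time $\tau$* if $\xi_e\le\tau$, and *closed* otherwise. Let $G_\tau[Z]$ be the graph of open pairs inside $Z$. The next two lemmas are weighted forms of arguments from [14] and [2].

**Lemma 2.3.** *The expected weight of the partition of $Z$ into the components of $G_\tau[Z]$ is at most $|Z|/\tau$.*

*Proof.* Examine the pairs in a fixed order. Call a pair *live* if its ends are not connected by open pairs examined earlier. At most $|Z|$ pairs are live and open. Every pair joining different final components is live and closed. Given that $e$ is live, it is closed with probability $e^{-\tau\kappa(e)}$. The claim follows from $\kappa(e)e^{-\tau\kappa(e)}\le(1-e^{-\tau\kappa(e)})/\tau$. ∎

**Lemma 2.4.** *Let $\lambda>0$, and suppose that $\kappa(A,X\setminus A)\ge\lambda|A|$ for all $A\subseteq X$ with $|A|<k$. For $v\in X$, let $\sigma_v$ be the first time $\tau$ at which the component of $v$ in $G_\tau[X]$ has at least $k$ points. Then $\mathbb E\,\sigma_v\le3/\lambda$.*

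*Proof.* Fix $\tau\ge2/\lambda$. Explore the component of $v$ by repeatedly examining a new pair that leaves the set reached so far. Let $j$ be the number of open pairs found, and $w$ the total similarity of the closed pairs found. Put $M=2^{-j}e^{\tau w/2}$. When $e$ is examined, the expected factor by which $M$ changes is
$$\tfrac12(1-z^2)+z\le1,\qquad\text{where } z=e^{-\tau\kappa(e)/2}.$$
Hence $\mathbb EM\le1$ at the end.

If the component has $j+1<k$ points, then $w\ge\lambda(j+1)$, and so $M\ge e^{\tau\lambda/2}$. Markov's inequality gives $\Pr[\sigma_v>\tau]\le e^{-\tau\lambda/2}$. Integrating over $\tau$ yields $\mathbb E\,\sigma_v\le(2+2/e)/\lambda$. ∎

## 3 Windows and Hierarchical Clusterings

We begin by reducing the problem to short runs of consecutive layers.

**Definition 3.1.** A *$q$-window* is a pair $(U,t)$ with $U\subseteq V$, $1\le t<|U|$ and $f(|U|)<2^qf(t+1)$. The *truncated cost* of a hierarchy $T$ on $U$ is the sum of $\kappa(i,j)f(s_T(i,j))$ over the pairs with $s_T(i,j)>t$. Its minimum is denoted by $\operatorname{OPT}(U,t)$.

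For a window we write $N=|U|$ and $k=N-t$. Definition 2.1 implies that $k\le qg$.

> **Algorithm 1** (hierarchy from windows). For each offset $u\in\{0,\dots,q-1\}$, call the numbers $L=2^{u+qa}$, $a\in\mathbb Z$, *levels*. Build a tree by applying the following steps to $U=V$, stopping at singletons.
>
> 1. Find the level $L$ with $2^{-q}L<f(|U|)\le L$. Let $t\ge1$ be least with $f(t+1)>2^{-q}L$.
> 2. Approximately solve the window $(U,t)$. Keep the nodes with more than $t$ leaves.
> 3. Recurse on the maximal clusters with at most $t$ leaves.
>
> Return the cheapest of the $q$ trees.

**Lemma 3.2.** *If every window is solved within a factor $\alpha$, then Algorithm 1 is an $\alpha(1+2/q)$-approximation. It solves at most $qn$ windows.*

*Proof.* Each window creates an inner node, which bounds their number. The cost of the tree built for an offset is the sum of the truncated costs of its windows.

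Let $T^*$ be optimal, and bound $\operatorname{OPT}(U,t)$ by the truncated cost of the restriction of $T^*$ to $U$. Consider a pair with $y=f(s_{T^*}(i,j))$. It contributes to this bound at level $L$ only if $L<2^qy$, and then it contributes at most $\kappa(i,j)\min\{y,L\}$. The sets $U$ treated at one level are disjoint, so the pair contributes at most once per level.

Exactly one level lies in $[y,2^qy)$. The sum of the levels below $y$, averaged over the offsets, is $\frac1q\sum_{a:\,2^a<y}2^a\le2y/q$. So the average contribution of the pair is at most $(1+2/q)\kappa(i,j)y$. ∎

A window with $N<3k$ can be solved exactly in time $3^NN^{O(1)}$ by dynamic programming over subsets. For the rest of this section let $N\ge3k$. Call $A\subseteq U$ *admissible* if $k\le|A|\le N-k$. Let $c_0$ be the minimum of $\kappa(A,U\setminus A)$ over admissible sets.

Fix a binary hierarchy $T$ that is optimal for the window. Since $t>N/2$, its clusters with more than $t$ points form a chain
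$$U=U_1\supset U_2\supset\dots\supset U_h.$$
We have $|U\setminus U_h|<k$. The two children $X$ and $Y$ of $U_h$ have at most $t$ points each.

**Lemma 3.3.**

1. *Every partition of $U$ into blocks of size at most $t$ has an admissible union of blocks. Hence $c_0$ is the optimum of the layer-$t$ problem on $U$, and $\operatorname{OPT}(U,t)\ge2^{-q}f(N)c_0$.*
2. *The pairs with $s_T(i,j)>t$ have total similarity at most $2qc_0$.*

*Proof.* A block with at least $k$ points is itself admissible. If there is no such block, add blocks until their union has at least $k$ points. It then has fewer than $2k\le N-k$ points. Conversely, an admissible set and its complement both have at most $t$ points. The bound on $\operatorname{OPT}(U,t)$ follows from $f(t+1)>2^{-q}f(N)$.

For the second claim, note that the truncated cost paid inside $U_j$ is at most $f(|U_j|)c_0$. Otherwise we could improve $T$ by splitting $U_j$ along an optimal admissible set. Divide the chain into $q$ runs, according to which interval $(2^{-b},2^{1-b}]$ contains $f(|U_j|)/f(N)$. If a run starts at $U_j$, each pair separated in the run pays more than $f(|U_j|)/2$ per unit of similarity. These pairs therefore have total similarity at most $2c_0$. ∎

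We now encode $T$ by a labeling with few labels. Fix $\varepsilon\in(0,1]$ and put $\phi_a=(1+\varepsilon)^{-a}$. The *class* of $U_j$ is the integer $a\ge0$ with
$$\phi_{a+1}<f(|U_j|)/f(N)\le\phi_a.$$
Let $p\le q/\varepsilon$ be the class of $U_h$. We use the ordered labels $0<1<\dots<p<\mathsf x<\mathsf y$ and set $\phi_{\mathsf x}=\phi_p$. For labels $a<a'$ let $\rho(a,a')=\phi_a$. This defines an ultrametric on the labels with values at most $1$. The *price* of a labeling $\ell$ of $U$ is
$$\operatorname{price}(\ell)=\sum_{\{i,j\}}\kappa(i,j)\,\rho(\ell(i),\ell(j)).$$
Let $\ell^*$ label $X$ by $\mathsf x$, label $Y$ by $\mathsf y$, and label $U_j\setminus U_{j+1}$ by the class of $U_j$ for each $j<h$.

**Lemma 3.4.** *We have $f(N)\operatorname{price}(\ell^*)\le(1+\varepsilon)\operatorname{OPT}(U,t)$. Conversely, suppose that $\ell$ uses each label as often as $\ell^*$ does. Then a hierarchy that splits off the label classes of $\ell$ in increasing order has truncated cost at most $f(N)\operatorname{price}(\ell)$.*

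*Proof.* Consider a pair with labels $a<a'$ under $\ell^*$. In $T$ it is separated at a member of the chain of class $a$, where $\mathsf x$ counts as class $p$. It pays at least $f(N)\phi_a/(1+\varepsilon)$ per unit of similarity. This proves the first claim.

Now consider a pair with labels $a<a'$ under $\ell$. It is separated at the cluster of all points with label at least $a$. The corresponding set for $\ell^*$ has the same size and is a member of the chain of class $a$. So the pair pays at most $f(N)\phi_a$ per unit. A pair with equal labels lies in a cluster with at most $t$ points and pays nothing. ∎

## 4 Solving a Window by Random Contraction

We first locate $X$ up to $O(qk)$ points. Then we correct the labels of the remaining points.

> **Algorithm 2** (candidate cuts). The input is $U$, $k$ and a bound $c\ge1$.
>
> 1. Start with singleton *groups*. Call a group *big* if it has at least $k$ points, and *small* otherwise.
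> 2. Process all pairs in increasing order of their clocks. Merge the groups of the two ends, unless both are big.
> 3. List all unions $B$ of final groups with $\kappa(B,U\setminus B)\le6c$, including $\emptyset$ and $U$.

**Lemma 4.1.** *Let $N\ge3k$ and $c_0\ge1$. Algorithm 2 runs in time $N^{O(c)}$. For every $X\subseteq U$ with $\kappa(X,U\setminus X)\le c$, with probability at least $\frac12e^{-144ck}$ it lists a set $B$ with $|B\triangle X|\le10ck$.*

*Proof.* No processed pair leaves a small group, since it would have caused a merge. So all final groups are big. Every nontrivial cut of the graph obtained by contracting them is therefore admissible and has weight at least $1$. Such a graph has $N^{O(c)}$ cuts of weight at most $6c$ [15]. Its cuts can be enumerated in order of weight with polynomial delay [24]. This proves the time bound.

*Trimming.* Put $\lambda=1/(8k)$, and start with $X'=X$ and $Y'=U\setminus X$. While $X'$ contains a set $A$ with $|A|<k$ and $\kappa(A,X'\setminus A)<\lambda|A|$, remove $A$ from $X'$ and call it a *shard*. Do the same for $Y'$. Let $Z$ be the union of the shards. Let $F$ be the set of pairs separated by the partition into $X'$, $Y'$ and the individual shards. Then
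$$\kappa(F)\le c+\lambda|Z|.$$

Pack the shards greedily into bundles with sizes in $[k,2k)$, leaving fewer than $k$ points over. Each bundle is admissible, and the pairs leaving it lie in $F$. Hence
$$\frac{|Z|-k}{2k}\le2\kappa(F)\le2c+\frac{|Z|}{4k}.$$
It follows that $|Z|\le10ck$ and $\kappa(F)\le3c$.

*Two events.* Lemma 2.4 applies to $X'$ and to $Y'$, and defines times $\sigma_v$ on these sets. For $v\in Z$ put $\sigma_v=1/\lambda$. Let $\mathcal E$ be the event that $\xi_{uv}>\max\{\sigma_u,\sigma_v\}$ for all $\{u,v\}\in F$. The times $\sigma_v$ are independent of the clocks of $F$, so Jensen's inequality gives
$$\Pr[\mathcal E]=\mathbb E\exp\Big(-\sum_{\{u,v\}\in F}\kappa(u,v)\max\{\sigma_u,\sigma_v\}\Big)\ge e^{-6\kappa(F)/\lambda}\ge e^{-144ck}.$$

Let $F'$ consist of the pairs that lie inside a shard $A$ and join different components of $G_{1/\lambda}[A]$. By Lemma 2.3, with probability at least $1/2$ we have $\kappa(F')\le2\lambda|Z|\le3c$. This event depends only on clocks inside shards, so it is independent of $\mathcal E$. Assume that both events occur.

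*No group meets both $X'$ and $Y'$.* A small group contains the whole open component of each of its points. So the group of $v\in X'\cup Y'$ is big after time $\sigma_v$. By $\mathcal E$, we obtain:

$(*)$ When a pair of $F$ is processed, each of its ends in $X'\cup Y'$ lies in a big group.

Consequently a small group that meets $X'$ is contained in $X'$, and likewise for $Y'$.

Consider the first merge, if there is one, of a group meeting $X'$ with a group meeting $Y'$. One of the two is small, say the former, so it lies in $X'$. By $(*)$ the processed pair is not in $F$, so its other end also lies in $X'$. The second group then met both sets already, a contradiction.

*The candidate.* Let $B$ be the union of the final groups that meet $X'$. Then $B\triangle X\subseteq Z$. Up to time $1/\lambda$, no pair leaving a shard $A$ is processed, so the groups inside $A$ stay small. Each component of $G_{1/\lambda}[A]$ therefore ends up within one group. Hence all pairs leaving $B$ lie in $F\cup F'$. They have total similarity at most $6c$, so $B$ is listed. ∎

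The next lemma applies to any label set $\mathcal L$ with a metric $\rho\le1$.

**Lemma 4.2.** *Let $K\ge1$ be an integer, let $0<\delta\le w$, and let $\ell_0$ be a labeling of $U$ of weight at most $w$. In time $2^{O(|\mathcal L|Kw/\delta)}N^{O(1)}$ one can sample a list of labelings with the following property.*

*Suppose that $\ell^*$ differs from $\ell_0$ on at most $K$ points, and that the weights of $\ell_0$ and $\ell^*$ sum to at most $w$. Then, with probability at least $\frac12e^{-Kw/\delta}$, the list contains a labeling with the same label counts as $\ell^*$ and with price at most $\operatorname{price}(\ell^*)+6\delta$.*

*Proof.* Put $\tau=K/\delta$. Let $R$ be the set of points at which the incident pairs separated by $\ell_0$ have total similarity more than $1/\tau$. Then $|R|\le2w\tau$. Try all labelings of $R$, and let $\ell_1$ be $\ell_0$ with the tried labels substituted. We analyze the trial that agrees with $\ell^*$ on $R$.

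Call the components of $G_\tau[U\setminus R]$ *cells*. Let $Z$ be the set on which $\ell^*$ and $\ell_1$ differ. Each pair between $Z$ and $U\setminus(R\cup Z)$ is separated by $\ell_0$ or by $\ell^*$. So with probability at least $e^{-\tau w}$ all these pairs are closed, and $Z$ is a union of cells. Independently, by Lemma 2.3, with probability at least $1/2$ the pairs between different components of $G_\tau[Z]$ have total similarity at most $2\delta$. Assume that both events occur.

Call $\ell$ *eligible* if it differs from $\ell_1$ on at most $K$ points, all of which lie in cells of size at most $K$. Then $\ell^*$ is eligible. For a cell $C$, let $\ell_C$ agree with $\ell$ on $C$ and with $\ell_1$ elsewhere. Define
$$\operatorname{est}(\ell)=\operatorname{price}(\ell_1)+\sum_C\big(\operatorname{price}(\ell_C)-\operatorname{price}(\ell_1)\big).$$

A pair $\{u,v\}$ contributes to $\operatorname{est}(\ell)-\operatorname{price}(\ell)$ only if both of its ends are changed and they lie in different cells. Its contribution is then $\kappa(u,v)$ times
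$$\rho(\ell(u),\ell_0(v))+\rho(\ell_0(u),\ell(v))-\rho(\ell_0(u),\ell_0(v))-\rho(\ell(u),\ell(v)).$$
This number lies in $[-2,2]$, so
$$\operatorname{est}(\ell^*)\le\operatorname{price}(\ell^*)+4\delta.$$
By the triangle inequality, the number is nonnegative when $\ell_0(u)=\ell_0(v)$. Changed points lie outside $R$, so the pairs of changed points separated by $\ell_0$ have total similarity at most $K/\tau=\delta$. Thus every eligible $\ell$ satisfies
$$\operatorname{price}(\ell)\le\operatorname{est}(\ell)+2\delta.$$

For each vector of label counts, list an eligible labeling that minimizes $\operatorname{est}$. The two inequalities show that the list has the required member. Since $\operatorname{est}$ is a sum over cells, the minimizers can be found by dynamic programming. A state records the number of changed points and the change in each label count. There are at most $(2K+1)^{|\mathcal L|+1}$ states, and at most $|\mathcal L|^K$ choices for each cell. ∎

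We can now solve a window.

**Theorem 4.3.** *For $\varepsilon\in(0,1]$, a $q$-window can be solved within a factor $1+2\varepsilon$ in time $2^{Ck}N^{O(q)}$, where $C=2^{O(q)}/\varepsilon^2$.*

*Proof.* We may assume that $N\ge3k$. If all components of the support of $\kappa$ in $U$ have at most $t$ points, they give a solution of truncated cost $0$. Otherwise $c_0>0$.

The value $c_0$ is within a factor $N^2$ of the largest similarity crossing an optimal admissible cut. By trying polynomially many scalings of $\kappa$, we may therefore assume that $1\le c_0\le2$. We also try all values of the class $p$. A trial is aborted if it exceeds the time bound, and we keep the hierarchy of least truncated cost, so wrong trials do no harm.

Put $c=4q$. By Lemma 3.3, both $\kappa(X,U\setminus X)$ and the weight of $\ell^*$ are at most $c$. Run Algorithm 2. For each listed set $B$, let $\ell_0$ equal $\mathsf x$ on $B$ and $\mathsf y$ elsewhere. Apply Lemma 4.2, with fresh clocks and with
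$$K=11ck,\qquad w=7c,\qquad\delta=\varepsilon2^{-q}/6.$$
The labelings $\ell_0$ and $\ell^*$ differ only on $(B\triangle X)\cup(U\setminus U_h)$. So the hypothesis of Lemma 4.2 holds when $|B\triangle X|\le10ck$.

If both lemmas succeed, Lemmas 3.4 and 3.3 give a hierarchy of truncated cost at most
$$(1+\varepsilon)\operatorname{OPT}(U,t)+\varepsilon2^{-q}f(N)\le(1+2\varepsilon)\operatorname{OPT}(U,t).$$
This happens with probability $2^{-O(Kw/\delta)}$, and there are $O(q/\varepsilon)$ labels. Repetition gives the stated running time. ∎

Combining Theorem 4.3 with Lemma 3.2 gives our main result.

**Theorem 4.4.** *Let $f$ have doubling length $g$, and let $\varepsilon\in(0,1]$. For all similarities $\kappa\ge0$, a randomized algorithm finds a hierarchy $T$ with*
$$\operatorname{cost}_f(T)\le(1+\varepsilon)\min_{T'}\operatorname{cost}_f(T')$$
*in time $2^{C_\varepsilon g}n^{O(1/\varepsilon)}$, where $C_\varepsilon=2^{O(1/\varepsilon)}$. In particular, there is a randomized PTAS whenever $g_f(n)=O(\log n)$, and hence for $f(x)=e^x-1$.*

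*Proof.* Put $\varepsilon'=\varepsilon/5$ and $q=\lceil1/\varepsilon'\rceil$. Run Algorithm 1, solving the windows by Theorem 4.3 with parameter $\varepsilon'$. Each window has $k\le qg$. The ratio is at most $(1+2\varepsilon')^2\le1+\varepsilon$. ∎

## 5 Cost Functions of Slower Growth

When $g$ exceeds $\log n$, we first gather the points into trees with at least $r$ leaves each. This divides the parameter $k$ by $r$ and loses a factor $O(\log r)$.

Let $2\le r\le N=|U|$. An *$r$-forest* $H$ consists of a rooted forest with leaf set $U$, together with a complete graph on its roots. Every tree must have at least $r$ leaves, and there are at most $3N$ nodes in all. Each node has a *location* in $U$, and each leaf is located at itself.

The *route* of a pair is its tree path if both points lie in one tree. Otherwise the route goes up to the root, across one root edge, and down. The *load* of an edge of $H$ is the total similarity of the pairs routed through it. Given a semimetric $d$ on $U$, the length of an edge is the distance between the locations of its ends. Let $\operatorname{len}_d(H)$ be the sum of load times length over all edges. It is linear in $d$.

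**Lemma 5.1.** *Given a metric $d$ on $U$, one can sample in polynomial time an $r$-forest in which the route of each pair $\{u,v\}$ has expected length at most $\alpha\,d(u,v)$, where $\alpha=O(\log r)$.*

*Proof.* Let $y(u)>0$ be the least radius of a closed ball around $u$ that contains at least $r$ points. The function $y$ is $1$-Lipschitz. Scan the points in increasing order of $y$, and make $z$ a *center* if no earlier center is within distance $4y(z)$. Then every $u$ has a nearest center $\operatorname{ctr}(u)$ within distance $4y(u)$. Every center $z$ is at distance more than $4y(z)$ from all other centers.

As in [4, 11], choose $\beta\in[1,2)$ and an ordering of $U$ uniformly and independently. Put $R_i=\beta2^i$, and let $p_i(u)$ be the first point in the ordering within distance $R_i$ of $u$. Let $h=h(u)$ be the largest index with $R_h\le y(u)/8$. Fix $i_0$ such that $2^{i_0+4}$ is at most the minimum distance. Associate with $u$ the word
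$$\operatorname{ctr}(p_h(u)),\ (h,p_h(u)),\ (h-1,p_{h-1}(u)),\ \dots,\ (i_0,u).$$
The nodes of the forest are the nonempty prefixes of these words. Each is located at the point named in its last letter. At the end we suppress non-root nodes with one child. This leaves at most $3N$ nodes and lengthens no route.

Let $z$ be a center, and let $d(u,z)\le y(z)$. Then $y(u)\le2y(z)$, so $p_{h(u)}(u)$ is within distance $2y(z)$ of $z$. Its nearest center is therefore $z$. Hence every tree has at least $r$ leaves.

The path from $u$ up to its node of index $i$ has length at most $3R_i$. The path from $u$ to its root has length at most
$$\tfrac38y(u)+4\cdot\tfrac98y(u)\le5y(u).$$
Put $D=d(u,v)$. By the triangle inequality, the route of $\{u,v\}$ always has length at most $20y(u)+11D$. We may thus assume that $D\le y(u)/8$.

The event $h(u)\ne h(v)$ has probability $O(D/y(u))$, so it contributes $O(D)$ to the expectation. If $h(u)=h(v)$, the route has length $O(R_i)$, where $i\le h(u)$ is largest with $p_i(u)\ne p_i(v)$. It remains to bound
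$$\mathbb E\sum_{i\le h(u)}R_i\,\mathbf 1[p_i(u)\ne p_i(v)]. \tag{2}$$

Number the points $x_1,x_2,\dots$ by increasing $m_j=\min\{d(u,x_j),d(v,x_j)\}$. Suppose that $i\le h(u)$ and $p_i(u)\ne p_i(v)$. Let $x_j$ be the first point in the random ordering with $m_j\le R_i$. It is within distance $R_i$ of only one of $u$ and $v$, so $R_i\in[m_j,m_j+D)$. The points $x_1,\dots,x_j$ are within distance $R_i+D<y(u)$ of $u$, so $j<r$. Moreover $x_j$ precedes $x_1,\dots,x_{j-1}$, an event of probability $1/j$ that is independent of $\beta$.

For any interval $I$ we have $\mathbb E\sum_iR_i\mathbf 1[R_i\in I]\le2|I|$. So (2) is at most $2D\sum_{j<r}1/j$. ∎

We pass from metrics to partitions by the ellipsoid method, in the manner of Carr and Vempala [5].

**Lemma 5.2.** *In expected polynomial time one can list $r$-forests with the following property. Every partition of $U$ of weight $w>0$ extends to a partition of the nodes of some listed forest that cuts edges of total load at most $5\alpha w$.*

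*Proof.* Consider the following linear system in $d$: the vector $d$ is a semimetric, $\sum\kappa(u,v)d(u,v)\le1$, and $\operatorname{len}_d(H)\ge5\alpha$ for all $r$-forests $H$.

Suppose that $d$ satisfies the first two conditions. Add $1/\sum\kappa(u,v)$ to all distances between distinct points, and apply Lemma 5.1. With probability at least $1/2$ we obtain a forest with $\operatorname{len}_d(H)\le4\alpha$. So we can always find a violated inequality. The ellipsoid method [13] therefore stops after polynomially many calls, and the inequalities returned up to then are already infeasible. List the forests among them.

Given a partition of weight $w$, let $d$ be $1/w$ on separated pairs and $0$ on other pairs. Some listed $H$ has $\operatorname{len}_d(H)<5\alpha$. Put each of its nodes in the block that contains its location. The load cut is $w\operatorname{len}_d(H)$. ∎

**Lemma 5.3.** *For every integer $r\ge2$, the layer-$t$ problem on $N$ points can be approximated within $O(\log r)$ in time $2^{O(k/r)}N^{O(1)}$, where $k=N-t$.*

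*Proof.* We may assume that $r\le N$ and that the optimum is positive. A partition of the nodes of an $r$-forest $H$ restricts to a partition of $U$ whose weight is at most the load cut. By Lemma 5.2, it suffices to solve the problem within a constant factor on each listed $H$, counting only leaves toward sizes. We call the graph on the roots, weighted by loads, the *root graph*.

*Case $N<3k$.* There are at most $3k/r$ roots, and we solve the problem exactly. Blocks may be assumed connected in $H$. For each tree and each $j\le t$, dynamic programming finds the cheapest partition of the tree in which the block of the root has $j$ leaves and all other blocks have at most $t$. For each set $Q$ of roots, a knapsack computation then finds the cheapest choice whose root blocks have at most $t$ leaves together. Add half the load leaving $Q$ in the root graph to this cost. Finally, partition the roots into sets $Q$ by dynamic programming over subsets.

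*Case $N\ge3k$.* By Lemma 3.3(1), we seek a cut of $H$ with at least $k$ leaves on each side. Fix an optimal such cut, of load $c^*>0$, and put $k'=\lceil k/r\rceil$. We run two procedures and keep the better result.

The first procedure covers the case that both sides contain at least $k'$ roots. In the root graph it finds a cut of load at most $3c^*$ with at least $k'$ roots on each side. If there are fewer than $3k'$ roots, it uses enumeration. Otherwise it uses Theorem 4.3 with $f\equiv1$ and $q=\varepsilon=1$, followed by Lemma 3.3(1). Placing every tree with its root leaves at least $k$ leaves on each side.

The second procedure covers the case that the set $Z$ of roots on one side has fewer than $k'$ elements. Guess $\bar c\in[c^*,2c^*]$ as in Theorem 4.3. Run the clocks in the root graph up to time $k'/\bar c$, and call the open components *cells*. By Lemma 2.3, with probability at least $\frac12e^{-k'}$, the set $Z$ is a union of cells and the load between these cells is at most $2\bar c$.

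Consider the cuts that split no cell. Charge each cell on the first side its entire boundary in the root graph, and charge tree edges exactly. This never underestimates a cut, and it overestimates the optimal cut by at most $4\bar c$. The charge is a sum over cells, so dynamic programming on the number of leaves minimizes it. The resulting cut has load at most $9c^*$. ∎

**Theorem 5.4.** *Let $f$ have doubling length $g$. For every integer $r\ge2$, a randomized algorithm approximates $\operatorname{cost}_f$ within $O(\log r)$ in time $2^{O(g/r)}n^{O(1)}$. In particular, there is a polynomial time $O(\log(2+g/\log n))$-approximation.*

*Proof.* Run Algorithm 1 with $q=1$, so that $k\le g$ in every window. Solve a window by splitting its root into the blocks found by Lemma 5.3. Since $f(N)<2f(t+1)$, this is within $O(\log r)$ of $\operatorname{OPT}(U,t)$. Lemma 3.2 gives the first claim. For the second, take $r=2+\lceil g/\log n\rceil$. ∎

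## 6 Discussion

The layered formulation treats all functions $f$ alike, but their approximability differs widely. Consider the family (1) with $\gamma(n)=o(n/\log n)$. There is a PTAS when $\gamma(n)=O(\log n)$. Under Gap-ETH there is none when $\gamma(n)/\log n\to\infty$ (Theorem A.2). Beyond this threshold our ratio grows gradually, and it is $O(\log\log n)$ for polylogarithmic $\gamma$.

Some regularity is needed in the lower bound, since a nearly constant table has a large doubling length and is trivially approximable. The constants in Theorem 4.4 are far too large for practical use. We do not know whether the exponent of $n$ can be made independent of $\varepsilon$, or whether the ratio in Theorem 5.4 can be improved for polylogarithmic $g$.

## Appendix A: Hardness on Both Sides of the Threshold

The randomized Gap-ETH [10, 20] asserts that, for some $\delta>0$, no randomized algorithm running in time $2^{o(m)}$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta m$ clauses. By the standard linear-size reduction to MAXCUT [21], it implies the following for some $\delta_0>0$: the maximum cut of a graph with edge set $E$ cannot be estimated within $\delta_0|E|$ in time $2^{o(|E|)}$. For small $\delta_0$ this estimation problem is also NP-hard, by the PCP theorem.

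We pass through a three-terminal problem. Let $J$ be a weighted graph with terminals $a,b,o$. Label its vertices by $\{a,b,o\}$, with each terminal labeled by itself. Per unit of weight, an edge pays $1/2$ if its labels are $a$ and $b$, pays $1$ if exactly one label is $o$, and pays $0$ otherwise. Let $\operatorname{val}(J)$ be the minimum total payment.

**Lemma A.1.** *Given a graph with edge set $E$, one can construct $J$ with $O(|E|)$ vertices and total weight $O(|E|)$ such that $4\operatorname{val}(J)$ equals a known constant minus the maximum cut.*

*Proof.* Double all payments. Unit edges from a vertex to the three terminals then give it the cost vectors $(0,1,2)$, $(1,0,2)$ and $(2,2,0)$ on the labels $(a,b,o)$. These vectors are linearly independent, and their combination with coefficients $2,2,3$ is constant. So nonnegative edges to the terminals realize any cost vector up to an additive constant, with weight proportional to its largest entry in absolute value. In particular, we can forbid a label at a vertex using weight proportional to its degree.

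Discard isolated vertices, and restrict each original vertex to the labels $\{a,b\}$. Replace each edge $xy$ by a path $x,z,w,y$ of unit edges, with $z$ restricted to $\{b,o\}$ and $w$ to $\{a,o\}$. Let $X,Z,W,Y$ be the indicators that $x,z,w,y$ have the labels $a,o,o,b$, respectively. The three edges pay
$$\tfrac12X+\tfrac32Z+\tfrac12|X-Z|,\qquad 1-\tfrac12Z-\tfrac12W+\tfrac32|Z-W|,\qquad \tfrac32W+\tfrac12Y+\tfrac12|W-Y|.$$
Cancel the linear terms by edges to the terminals. The minimum over $Z$ and $W$ of the three absolute value terms is $\frac12|X-Y|$. This equals $1/2$ if $x$ and $y$ have the same label, and $0$ otherwise. ∎

In the next theorem we assume that $\gamma$ and $f_\gamma$ can be evaluated to polynomial precision in polynomial time.

**Theorem A.2.** *There is $\varepsilon_0>0$ with the following property. Let $f=f_\gamma$ be as in (1), with $\gamma(n)/\log n\to\infty$ and $\gamma(n)=o(n/\log n)$. Under Gap-ETH, $\operatorname{cost}_f$ has no $(1+\varepsilon_0)$-approximation running in time $2^{o(\gamma(n))}$, and in particular none in polynomial time. If $\gamma(n)=n^{\Omega(1)}$, such an approximation is NP-hard.*

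*Proof.* Write $\gamma=\gamma(n)$. Concavity gives $\gamma(n-y)\ge(1-y/n)\gamma$. Hence
$$\frac{f(n-y)}{f(n)}=(1+o(1))e^{-y/\gamma}\quad(0\le y\le\gamma),\qquad\frac{f(2n/3)}{f(n)}\le e^{-n/(3\gamma)}=n^{-\omega(1)}. \tag{3}$$

Let $J$ have $m$ vertices and total weight $W$. Fix a small constant $\eta>0$, and let $n$ be least with $\gamma(n)\ge m/\eta$. Then $\gamma=O(m)$ and $\log n=o(m)$.

Extend $J$ to $n$ points by attaching to each terminal a path whose edges have similarity $10W$. The path of $o$ has $\lfloor\gamma\ln2\rfloor$ points. The paths of $a$ and $b$ share the remaining new points as equally as possible. Finally, add $2W$ to $\kappa(a,b)$. We measure costs in units of $f(n)$, and claim that for large $m$ the optimum is
$$W+\operatorname{val}(J)\pm O(\eta W). \tag{4}$$

For the upper bound, take an optimal labeling and give each path the label of its terminal. Split off label $o$ at the root, and then separate labels $a$ and $b$. By (3), the second split pays at most $1/2+o(1)$ per unit of similarity. All remaining clusters have at most $2n/3$ points, so they cost $o(W)$ together. In particular, the optimum is at most $(2+o(1))W$.

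For the lower bound, take an optimal hierarchy. Let $C$ be its smallest cluster containing the entire paths of $a$ and $b$. Then $|C|\ge n-\gamma\ln2-m$. So pairs separated at $C$ or at an ancestor of $C$ pay at least $1/2-O(\eta)$ per unit. No path edge is among them, since it would cost about $5W$. It follows that $a$ and $b$ lie in different children of $C$. It also follows that any cluster containing both $C$ and $o$ contains all three paths. Such a cluster has at least $n-m$ points, and pairs separated there pay at least $1-O(\eta)$ per unit.

If $o\in C$, then the pair $\{a,b\}$ alone costs at least $(1-O(\eta))2W$. This suffices because $\operatorname{val}(J)\le W$.

Otherwise let $C'$ be the largest cluster that contains $C$ but not $o$. Give label $o$ to the points outside $C'$, label $a$ to the child of $C$ containing $a$, and label $b$ to the rest of $C'$. In the hierarchy, every pair pays at least $1-O(\eta)$ times its payment under this labeling. This proves (4).

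By (4) and Lemma A.1, a $(1+\varepsilon_0)$-approximation estimates the maximum cut within $O(\varepsilon_0+\eta)|E|$. This is less than $\delta_0|E|$ for small $\varepsilon_0$ and $\eta$. The total running time would be $2^{o(m)}$. If $\gamma(n)=n^{\Omega(1)}$, the reduction takes polynomial time. ∎

On the other side of the threshold, the approximation scheme cannot be replaced by an exact algorithm.

**Theorem A.3.** *For $f(x)=e^x-1$, minimizing $\operatorname{cost}_f$ is NP-hard. There is no fully polynomial time approximation scheme unless $\mathsf{FPT}=\mathsf W[1]$.*

*Proof.* Deciding whether a regular graph has a $k$-clique is NP-hard, and it is $\mathsf W[1]$-hard in the parameter $k$ [3]. Assume that $k\ge5$ and that the graph has at least $k$ vertices. Replace each vertex by a $k$-clique and each edge by a complete bipartite graph. The resulting graph $\Gamma$ is regular, say on $n$ vertices. Its clique number is at least $k^2$ for a yes-instance, and at most $k^2-k$ for a no-instance. Put $\eta=1/(20n)$. Let $\kappa=1+\eta$ on the edges of $\Gamma$, and $\kappa=1$ on all other pairs.

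An optimal binary hierarchy removes one point at a time. Indeed, splitting $N\ge4$ points into two parts of size at least two costs at least $2(N-2)f(N)$. Removing all $N$ points one at a time costs at most
$$(1+\eta)f(N)\sum_{i=0}^{N-2}(N-1-i)e^{-i}\le(1+\eta)f(N)\big(2(N-2)-0.1\big)<2(N-2)f(N).$$
Here we used that the sum is below $3.9$ for $N=4$, and grows by less than $2$ with each increment of $N$.

Let the points be removed in the order $v_1,\dots,v_n$, and put $F_j=f(n+1-j)$. For $i<j$, the pair $\{v_i,v_j\}$ pays $F_i=(F_i+F_j)-F_j$ per unit of similarity. Since $\Gamma$ is regular, the sum of $F_i+F_j$ over its edges does not depend on the order. The cost is therefore a known constant plus
$$\eta\sum_j\mu_jF_j,$$
where $\mu_j$ is the number of earlier points that are not adjacent to $v_j$.

For a yes-instance, begin with a clique of size $k^2$. Then
$$\sum_j\mu_jF_j\le F_{k^2}\sum_{i\ge1}(k^2+i-1)e^{-i}\le k^2F_{k^2}.$$
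For a no-instance, every order has $\mu_j\ge1$ for some $j\le k^2-k+1$. Then
$$\sum_j\mu_jF_j\ge e^{k-1}F_{k^2}\ge2k^2F_{k^2}.$$
This proves NP-hardness.

The optimum is at most $2nf(n)$, and $F_{k^2}\ge e^{-k^2}f(n)$. So the relative gap between the two cases is at least $e^{-k^2}/(40n^2)$. A fully polynomial scheme would decide the clique instance in time $2^{O(k^2)}n^{O(1)}$. ∎
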